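# Four Variables at a Time: Identifying and Learning Deep Discrete Encoders from Four-Way Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Discrete Encoders (DDEs) are generative models with several layers of binary latent variables. Lee and Gu showed that pure children make them identifiable, by decomposing the joint distribution of all observed variables. We ask how many variables must be observed *together*. The answer is four. Among DDEs with two pure children per latent variable, the four-way marginals determine the depth, widths, graphs and coefficients, provided that every parentless latent variable has a third child. The depth and the number of parents are unrestricted, and no genericity is assumed. For binary data, the proviso is necessary even if the full distribution is known. Three-way marginals can fail however many pure children there are, and without pure children no fixed order suffices. A quantitative version of the proof gives an estimator for binary data. For well-conditioned networks of fixed depth, its sample size and running time are polynomial, even when variables depend on the entire layer above them.

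## 1 Introduction

The Deep Discrete Encoders of Lee and Gu (2025a) are sigmoid belief networks with an identifiability guarantee. If every latent variable has two pure children and a separation condition holds, the distribution of the data determines the network. The proof decomposes a tensor of rank $2^K$, where $K$ is the width of a latent layer. It needs the joint distribution of more than $2K$ variables.

That distribution is usually out of reach. At the width $K=30$ used in their simulations, the table has at least $2^{61}$ cells. In booklet designs for educational assessment, most sets of items are never given to the same student. So we ask:

> What is the smallest $r$ such that the $r$-way marginals of a DDE determine the DDE?

One would expect $r$ to grow with the depth or with the number of parents. A variable with $s$ parents belongs to a family of $s+1$ variables, and the parents are hidden and dependent. In fact $r$ depends on neither.

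**Theorem (Informal version of Theorems 1 and 2).** *Among DDEs with two pure children per latent variable, every DDE meeting the conditions of Lee and Gu is determined by its four-way marginals, including its depth and widths. Four cannot be replaced by three.*

*For identifiability*, the new ingredient is an exact test for pure children that uses four variables at a time. We use it to climb to the top layer while leaving most coefficients undetermined. The coefficients are recovered on the way back down.

*For computation*, both passes are stable under errors in the moments. For binary data and a condition number $M$, a sample of size $M^{O(D)}\log J$ recovers a depth-$D$ network on $J$ observed variables in polynomial time (Theorem 3). A factor $M^{\Omega(D)}$ is unavoidable. To our knowledge, this is the first polynomial-time guarantee for DDEs with an unbounded number of parents.

**Organization.** Section 2 gives the model and related work. Section 3 states the identifiability results, and Section 4 the estimator. Section 5 lists limitations. All proofs are in the Supplement.

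## 2 Deep Discrete Encoders

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$. For a random vector $X$ and an index set $S$, write $X_S=\prod_{j\in S}X_j$, with $X_\emptyset=1$. The *moments of order at most $r$* are the numbers $\mathbb E X_S$ with $|S|\le r$. The *$r$-way marginals* are the distributions of the subvectors of length at most $r$.

### 2.1 Model Definition

A DDE has an observed layer $A^{(0)}=Y=(Y_1,\dots,Y_J)$ and latent layers $A^{(d)}\in\{0,1\}^{K^{(d)}}$, for $1\le d\le D$. A *unit* is a variable in any layer. Layers are generated from the top down, and the units of a layer are conditionally independent given the layer above. A unit $v$ of layer $d-1$ has the linear predictor
$$\eta_v=\beta_{v,0}+\sum_k\beta_{v,k}A^{(d)}_k .$$
For a top unit, $\eta_v=\beta_{v,0}$. A latent unit equals one with probability $\sigma(\eta_v)$, so every latent configuration has positive probability.

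The parents of $v$ are the units with nonzero slope $\beta_{v,k}$. A unit with exactly one parent is a *pure child*. Two pure children of the same parent are *twins*.

**Assumption 1.** The conditional law of $Y_j$ is specified by $\eta_j$ and possibly a dispersion $\gamma_j$. Its mean is $\mu_j(\eta_j)$ for a known strictly increasing $\mu_j$. If there is a dispersion, its variance is $\gamma_jw_j(\eta_j)$ for a known positive $w_j$.

This covers the Bernoulli, Poisson and Normal responses of Lee and Gu, and their lognormal responses after taking logarithms. For latent units we put $\mu_v=\sigma$.

Two DDEs are *equivalent* if they differ by relabeling latent units within layers and by flips $A\mapsto1-A$. Lee and Gu remove the flips by a sign convention. We use two conditions on the graph.

- **A.** Every latent unit has at least two pure children.
- **B°.** Every latent unit without parents has at least three children.

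Condition A is theirs. Their Condition B asks that any two configurations of a layer give different predictors to some unit outside the designated pairs of pure children. Applied to configurations that differ in one coordinate, it gives every latent unit a third child. So B° is weaker than B.

### 2.2 Connections with Existing Work

Identifiability results for these models start from the full joint law. This includes Bayesian pyramids (Gu and Dunson, 2023), DDEs, and DDE copulas with known depth and widths (Feldman and Gu, 2026). It also includes results that relax pure children for one latent layer (Lee and Gu, 2025b; Zhang, Wang and Gu, 2026).

The closest antecedent of our test is Gu (2025). That paper recovers a bipartite graph with two pure children per latent variable from ranks of unfoldings of the full table. It allows interaction effects, which we do not. It also explains why quartet methods for trees do not carry over to graphs with cycles. We show that monotonicity in a linear predictor restores a four-variable test.

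On latent trees, triples identify the model (Chang, 1996) and polynomial-time learning is possible (Mossel and Roch, 2006). For one layer of independent noisy-or causes, Halpern and Sontag (2013) note that third moments can be insufficient, and Jernite, Halpern and Sontag (2013) give quartet tests. Efficient methods for deep models cover linear networks (Anandkumar et al., 2013) and random sparse networks (Arora et al., 2014).

Using a pure child as an unbiased proxy for its parent is the exclusive-view method of Chaganty and Liang (2014), who take the graph as known. Halpern, Horng and Sontag (2015) learn the graph, but the pure children must be supplied. For general latent graphs, their moment order grows with the degree.

## 3 Theoretical Guarantees

### 3.1 Identifiability from Four-Way Marginals

**Theorem 1.** *Let $\Theta$ be a DDE satisfying Assumption 1 and Condition A.*

*(a) Suppose $\Theta$ satisfies B°. Let $\widetilde\Theta$ be any DDE with the same response families that satisfies A, of any depth and widths. If the two models have the same four-way marginals, they are equivalent.*

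*(b) Suppose the responses are Bernoulli and $\Theta$ violates B°. Then an inequivalent DDE on the same graph gives $Y$ the same distribution.*

For binary DDEs satisfying A, identifiability from the full table is therefore the same as identifiability from the four-way tables.

The main step is to recognize twins. Let $X$ be a layer, fix $i\ne j$, and for $z=(c_0,c_1,e_0,e_1)$ set
$$R_S(z)=\mathbb E[(X_i-c_0)(X_j-e_1)X_S],\qquad R'_S(z)=\mathbb E[(X_i-c_1)(X_j-e_0)X_S].\tag{1}$$
Here $S$ ranges over the sets of at most two indices other than $i,j$. Call $z$ a *certificate* if $c_0\ne c_1$, $e_0\ne e_1$, and all these quantities vanish. This property depends only on moments of order at most four.

Write $f_v=\mu_v(\eta_v)$. For a pure child, let $f_v(0)$ and $f_v(1)$ be its values at the two states of the parent, and let $\Delta_v=f_v(1)-f_v(0)$.

**Lemma 1 (Twin test).** *Suppose Assumption 1 and Condition A hold.*

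*(a) $X_i$ and $X_j$ are twins if and only if they are correlated and have a certificate.*

*(b) If B° also holds, the only certificates of twins are $(f_i(0),f_i(1),f_j(0),f_j(1))$ and the one obtained by flipping their parent.*

The number four arises as follows. If $i,j$ are not twins, the two free positions in $S$ can imitate any quadratic polynomial in the layer above. A certificate then makes $(f_i-c_0)(f_j-e_1)$ orthogonal to all quadratics. This function may have arbitrarily high degree, but it has the *sign* of a product of two affine functions. It must therefore vanish.

A certificate for twins $i,j$ with parent $A_k$ provides two proxies,
$$\xi_k=\frac{X_i-f_i(0)}{\Delta_i},\qquad \xi'_k=\frac{X_j-f_j(0)}{\Delta_j}.$$
Each has conditional mean $A_k$. Conditional independence gives
$$\mathbb E A_S=\mathbb E\,\xi_S,\qquad 
\mathbb E[X_vA_k]=\begin{cases}\mathbb E[X_v\xi_k],&v\ne i,\\ \mathbb E[X_v\xi_k'],&v=i.\end{cases}\tag{2}$$
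So moments pass upward without any increase in order. They do not directly give the law of an intermediate layer. They do give the law of the top layer, whose units are independent. From there we descend, because the law of a layer and the cross moments in (2) determine the coefficients below it.

**Remark 1.** The functions $\mu_j$ are needed only in the last step of the descent. The depth, the widths and the whole latent network are identified even if these increasing functions are unknown.

**Remark 2.** Theorem 1 of Lee and Gu fixes the depth and widths and allows any alternative graph. We allow any depth and widths, but require Condition A of the alternative, as they do when identifying widths in their Supplement S.1.6. Some restriction is needed, since unrestricted sigmoid belief networks represent every positive distribution on a cube (Smirnov, 2026). With three pure children, the restriction can be dropped locally.

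**Proposition 1.** *Suppose the responses are Bernoulli and every latent unit has three pure children. Consider the map from all coefficients, including those equal to zero, to the observed moments of order at most four. Its Jacobian at $\Theta$ is injective. In particular, the Fisher information is nonsingular.*

The consistency theorem of Lee and Gu takes nonsingularity as a hypothesis.

### 3.2 Sharpness

For generic identifiability, Lee and Gu replace pure children by their Condition C. It asks that each non-top layer split into three parts. Two parts must be perfectly matched to the layer above, and the third must contain a child of every unit in that layer.

**Theorem 2.** *Consider Bernoulli responses.*

*(a) For every $m$, there are two inequivalent DDEs with the same depth and widths, $m$ pure children per latent unit, and the same three-way marginals.*

*(b) For every $r\ge2$, there are two DDEs on a common graph satisfying Condition C that have the same $r$-way marginals but different distributions.*

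**Example 1 (Proof of part (a)).** Code two independent latent units as fair signs $U=(U_1,U_2)$. Take $J=4m$, and assign each of the vectors
$$(1,0),\quad(0,1),\quad(1,1)/\sqrt2,\quad(1,-1)/\sqrt2$$
to $m$ items. If item $j$ has vector $u_j$, let $Z_j=2Y_j-1$ have conditional mean $\frac12\langle u_j,U\rangle$. This is a logistic model. Indeed, $\langle u_j,U\rangle$ has only one nonzero absolute value, so the mean equals $\tanh(b_j\langle u_j,U\rangle)$ for a suitable $b_j$.

The first and third moments of $Z$ vanish, and $\mathbb E Z_iZ_j=\frac14\langle u_i,u_j\rangle$ for $i\neq j$. Now apply the orthogonal matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to every $u_j$. These moments are unchanged, and hence so are the three-way marginals. But the first two vectors are exchanged with the last two. The items that are pure in one model are exactly those that are impure in the other. ∎

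## 4 Polynomial-Time Estimation

In this section the responses are Bernoulli. Let $V_v=\sigma'(\eta_v)$ be the conditional variance of unit $v$.

**Definition 1.** A DDE satisfying A and B° is *$M$-regular*, for $M\ge16$, if:

- **(R1)** every unit has at most $M$ parents, and every nonzero slope has absolute value in $[1/M,\log M]$;
- **(R2)** $\mathbb E[V_uV_v]\ge1/M$ whenever the units $u,v$, possibly equal, lie in the same layer or in adjacent layers.

The number $M$ may grow with $J$. Suppose $\|\beta_v\|_1\le L$ for all $v$, and nonzero slopes have size at least $b\le1$. Then $V_v\ge e^{-L}/4$, and $M=16e^{2L}/b$ works. With $L$ fixed and $b$ of order $1/J$, every impure unit may depend on the entire layer above, and $M=O(J)$. Condition (R2) concerns only averages, so it also permits unbounded $\ell_1$ norms.

The input consists of $M$, a tolerance $\rho$, and estimates in $[0,1]$ of the observed moments of order at most four. The depth and widths are not supplied.

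### 4.1 Stage One: Upward Pass

Put $\rho_d=M^{36d}\rho$ and
$$\mathcal Z=\{z\in[M^{-2},1-M^{-2}]^4:\ |c_1-c_0|\ge M^{-3},\ |e_1-e_0|\ge M^{-3}\}.$$
We estimate the expectation of a polynomial by substituting the estimated moments.

> **Algorithm 1.** For $d=1,2,\dots$, with $X=A^{(d-1)}$ and $\tau=\rho_{d-1}$:
>
> 1. Accept a pair $i,j$ if its estimated covariance has absolute value at least $M^{-8}$, and some $z\in\mathcal Z\cap\tau\mathbb Z^4$ makes every estimated quantity in (1) at most $6\tau$ in absolute value.
> 2. If no pair is accepted, return depth $d-1$. Otherwise create one latent unit for each connected component formed by the accepted pairs.
> 3. For each new unit $k$, choose one accepted pair and its $z$. Set $\hat\xi_k=(X_i-c_0)/(c_1-c_0)$ and $\hat\xi'_k=(X_j-e_0)/(e_1-e_0)$.
> 4. Use these in (2) to estimate the cross moments and the moments of $A^{(d)}$ of order at most four. Clip the estimates to $[0,1]$.

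### 4.2 Stage Two: Downward Pass

Put $\psi(x)=\log(1+e^x)$ and $\kappa_d=M^{11(D-d)+1}\rho_D$. For $v$ in layer $d-1$, let $\hat m_v$ be the estimate of $m_v=\mathbb E[X_v\,(1,A^{(d)})]$ from Stage One. Write $b_{-0}$ for the slopes of a coefficient vector $b$.

> **Algorithm 2.**
>
> 1. Fit the top layer from its estimated means.
> 2. For $d=D,\dots,1$, let $\hat A$ be layer $d$ of the network fitted so far. For each $v$ in layer $d-1$, let $\hat\beta_v$ minimize
> $$\mathbb E\,\psi\big(b\cdot(1,\hat A)\big)-b\cdot\hat m_v+3M^2\kappa_d\|b_{-0}\|_1\quad\text{over }\|b\|_1\le M^2,\tag{3}$$
> to within $\kappa_d^2$. Use stochastic subgradient descent, drawing $\hat A$ by forward simulation.
> 3. Set every slope of absolute value below $1/(2M)$ to zero.

Each problem (3) is convex. No step enumerates latent configurations or samples from a posterior.

**Theorem 3.** *Let the true DDE be $M$-regular of depth $D$. Suppose the input moments are accurate to within $\rho\le M^{-66D}$. With probability at least $1-\alpha$, Algorithms 1 and 2 recover the depth, widths and graphs up to equivalence, and*
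$$\max_v\|\hat\beta_v-\beta_v\|_1\le M^{48D}\rho .$$
*The running time is polynomial in $J$, $1/\rho$ and $\log(1/\alpha)$.*

**Corollary 1.** *Given $N\ge2M^{132D}\log(2J/\alpha)$ independent observations, these conclusions hold with probability at least $1-2\alpha$ for $\rho=\sqrt{2\log(2J/\alpha)/N}$. Conversely, for every $M\ge25$ and $D\geq 1$, there are two $M$-regular DDEs of depth $D$ whose top probabilities are $1/2$ and $2/3$, and which cannot be told apart with success probability $2/3$ from fewer than $M^D/3$ observations.*

At fixed depth, learning is thus polynomial whenever $M$ is polynomial in $J$. At fixed $M$, it is polynomial at every depth, because Condition A forces $D\le\log_2J$. At the cost of a factor $\binom J4$ in the sample size, each respondent need answer only four items.

## 5 Discussion

Pure children make a DDE identifiable from a polynomial number of small tables, however dense the rest of its graph is.

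Our exponents are not optimized, and we have not evaluated the estimator numerically. The finite-sample result is proved only for binary responses. Theorems 1 and 2(b) leave open whether a fixed order suffices with a single pure child per latent unit. We also do not know whether Theorem 1 holds globally against alternatives of the same size that violate Condition A.

## References

- Anandkumar, A., Hsu, D., Javanmard, A. and Kakade, S. (2013). Learning linear Bayesian networks with latent variables. *ICML*.
- Arora, S., Bhaskara, A., Ge, R. and Ma, T. (2014). Provable bounds for learning some deep representations. *ICML*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Bresler, G., Koehler, F. and Moitra, A. (2019). Learning restricted Boltzmann machines via influence maximization. *STOC*.
- Chaganty, A. and Liang, P. (2014). Estimating latent-variable graphical models using moments and likelihoods. *ICML*.
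- Chang, J. (1996). Full reconstruction of Markov models on evolutionary trees. *Math. Biosci.* 137.
- Chow, C. K. (1961). On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*.
- Evans, W., Kenyon, C., Peres, Y. and Schulman, L. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.
- Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.
- Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.
- Gu, Y. and Dunson, D. (2023). Bayesian pyramids. *J. R. Stat. Soc. B* 85.
- Halpern, Y., Horng, S. and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.
- Halpern, Y. and Sontag, D. (2013). Unsupervised learning of noisy-or Bayesian networks. arXiv:1309.6834.
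- Jernite, Y., Halpern, Y. and Sontag, D. (2013). Discovering hidden variables in noisy-or networks using quartet tests. *NeurIPS*.
- Lee, S. and Gu, Y. (2025a). Deep Discrete Encoders. arXiv:2501.01414.
- Lee, S. and Gu, Y. (2025b). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.
- Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16.
- Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- Smirnov, G. (2026). Deep belief networks are exact. arXiv:2609.05572.
- Zhang, W., Wang, Y. and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

# Supplement

Throughout, $X$ is a layer and $A$ is the layer above it. Given $i,j$ and $z$, define the functions of $A$
$$r=(f_i-c_0)(f_j-e_1),\qquad r'=(f_i-c_1)(f_j-e_0).$$
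Conditional independence gives $R_S=\mathbb E[rX_S]$ and $R'_S=\mathbb E[r'X_S]$. The two functions vanish together exactly when
$$(f_i,f_j)\in\{(c_0,e_0),(c_1,e_1)\},\tag{S.1}$$
provided that $c_0\ne c_1$ and $e_0\ne e_1$.

## S.1 Proofs of the Identifiability Results

### S.1.1 Proof of Lemma 1

**Lemma S.1.** *Assume A and B°, and let $i,j$ be twins with parent $A_k$. Then $\operatorname{Cov}(A_k,X_h)\neq0$ for some $h\notin\{i,j\}$.*

*Proof.* Suppose $A_k$ has no parents. It is then independent of the rest of its layer, and it has a third child $X_h$. So
$$\operatorname{Cov}(A_k,X_h)=\operatorname{Var}(A_k)\,\mathbb E\big[f_h|_{A_k=1}-f_h|_{A_k=0}\big].\tag{S.2}$$
The difference always has the sign of $\beta_{h,k}$, so the covariance is nonzero.

Otherwise $\eta_k$ is nonconstant, and $\operatorname{Cov}(A_k,\eta_k)=\operatorname{Cov}(\sigma(\eta_k),\eta_k)>0$. Hence $A_k$ is correlated with some parent $U$. Take a pure child $A_l\ne A_k$ of $U$, and a pure child $X_h$ of $A_l$. Then
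$$\operatorname{Cov}(A_k,X_h)=\Delta_h\Delta_l\operatorname{Cov}(A_k,U)\ne0.\tag{S.3}$$
∎

*Proof of Lemma 1(a).* The top layer has neither twins nor correlated pairs, so assume $X$ is not the top layer.

Twins with parent $A_k$ have covariance $\Delta_i\Delta_j\operatorname{Var}(A_k)\ne0$. The choice $z=(f_i(0),f_i(1),f_j(0),f_j(1))$ gives $r=r'=0$, so it is a certificate.

Conversely, suppose $i,j$ are correlated and have a certificate, but are not twins. Every $A_k$ then has a pure child outside $\{i,j\}$. Build a proxy $\xi_k$ from that child. For $|T|\le2$, the quantity $\mathbb E[rA_T]=\mathbb E[r\xi_T]$ is a linear combination of the $R_S$, so it vanishes. Since $A_k^2=A_k$, we have $\mathbb E[rq]=0$ for every polynomial $q(A)$ of degree at most two.

The predictors take finitely many values, and $\mu_i,\mu_j$ are strictly increasing. So there are reals $t,t'$ such that, at every configuration,
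$$\operatorname{sgn}(f_i-c_0)=\operatorname{sgn}(\eta_i-t),\qquad \operatorname{sgn}(f_j-e_1)=\operatorname{sgn}(\eta_j-t').$$
Take $q=(\eta_i-t)(\eta_j-t')$. Then $rq\ge0$, with equality only where $r=0$. As $A$ has full support, $r\equiv0$. (Testing a function against a polynomial of the same sign goes back to Chow, 1961.) Likewise $r'\equiv0$, so (S.1) holds everywhere.

Both points in (S.1) occur, because $\operatorname{Cov}(f_i,f_j)=\operatorname{Cov}(X_i,X_j)\neq0$. An affine function with two nonzero slopes takes at least three values on the cube. So $i$ and $j$ each have exactly one parent. If these parents differed, $(f_i,f_j)$ would take four values. Thus $i,j$ are twins, a contradiction. ∎

*Proof of Lemma 1(b).* For twins, $r$ is a function of their parent $A_k$. With $h$ from Lemma S.1, a certificate gives
$$0=\operatorname{Cov}(r,X_h)=(r(1)-r(0))\operatorname{Cov}(A_k,X_h).$$
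So $r$ is constant, and $\mathbb Er=0$ makes it zero. The same holds for $r'$. Now (S.1) gives the claim. ∎

### S.1.2 Proof of Theorem 1

*Step 1: Upward pass.* Suppose both models have a layer $d-1$, with the same width and the same moments of order at most four. This holds for $d=1$.

By Lemma 1(a), the models have the same twins in that layer. By Condition A, the classes of twins correspond bijectively to the units of layer $d$. So either layer $d-1$ is the top of both models, or their $d$th layers can be labeled to have the same pure children.

In the second case, fix a pair of twins for each unit. Its conditional means under $\widetilde\Theta$ form a certificate for the common moments. Apply Lemma 1(b) to $\Theta$. After flipping units of $\widetilde\Theta$, the two models have the same proxies. By (2), they have the same cross moments, and the same moments of $A^{(d)}$ of order at most four.

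By induction, the depths and widths agree, and so does $m_v=\mathbb E[X_v(1,A)]$ for every non-top unit.

*Step 2: Downward pass.* The top layers have independent units with the same means, so they have the same law. Suppose a layer $A$ has the same law in both models, and let $v$ lie directly below it. Equality of $m_v$ says that $\mu_v(\eta_v)-\mu_v(\tilde\eta_v)$ is orthogonal to every affine function of $A$. In particular,
$$\mathbb E\big[(\mu_v(\eta_v)-\mu_v(\tilde\eta_v))(\eta_v-\tilde\eta_v)\big]=0 .$$
Strict monotonicity and full support give $\beta_v=\tilde\beta_v$. If the next layer down is latent, it therefore has the same law in both models, and the induction continues.

Finally, $\operatorname{Var}Y_j=\operatorname{Var}f_j+\gamma_j\mathbb Ew_j(\eta_j)$ determines $\gamma_j$. This proves (a).

*Step 3: Necessity.* If B° fails, some parentless $A_k$ has exactly two children $X_i,X_j$, both pure. This binary pair is independent of the rest of its layer. Its law is determined by the two means and by $\Delta_i\Delta_j\operatorname{Var}(A_k)$.

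Keep the means fixed and replace $(\Delta_i,\Delta_j)$ by $(t\Delta_i,\Delta_j/t)$. For $t$ near one, this gives a DDE on the same graph with the same observed law. Equivalence classes are finite, so (b) follows. ∎

### S.1.3 Proof of Proposition 1

Dots denote derivatives at $\Theta$ in a direction along which the observed moments of order at most four have zero derivative. We show that the direction is zero.

Suppose the moments of a layer $X$ of order at most four have zero derivative. Take twins $i,j$ with parent $A_k$, and hold their true certificate fixed. Since $r\equiv0$ at $\Theta$, differentiating $R_S$ gives $\mathbb E[\dot r\prod_{h\in S}f_h]=0$. Every unit of $A$ has a pure child outside $\{i,j\}$, so $\dot r$ is orthogonal to all quadratics.

On $\{A_k=0\}$ we have $\dot r=-\Delta_jV_i\dot\eta_i$. Testing against $(1-A_k)\dot\eta_i$ gives $\dot\eta_i=0$ there. The same argument with $r'$ covers $\{A_k=1\}$. Hence $\dot f_i=0$ for every pure child.

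It follows that (2), with the proxies held fixed, remains valid to first order. So the cross moments, and the moments of $A$ of order at most four, have zero derivative. By induction this holds in every layer, and the top coefficients have zero derivative.

If the law of $A$ has zero derivative, then $0=\dot m_v=\mathbb E[V_v\dot\eta_v(1,A)]$. This gives $\mathbb E[V_v\dot\eta_v^2]=0$, so $\dot\beta_v=0$. Descending through the layers proves injectivity. A null direction of the Fisher information has $\dot{\mathbb P}(Y=y)=0$ for all $y$, so it is zero. ∎

### S.1.4 Proof of Theorem 2(b)

We hide a parity, as Bresler, Koehler and Moitra (2019) do for restricted Boltzmann machines. In this subsection $r$ is the order in the theorem.

The top layer consists of fair signs $U_1,\dots,U_r$. Each $U_l$ has three pure children, and each of these has three observed pure children. Call these nine observed units the *reporters* of $U_l$. This part is the same in both models.

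Put $n=2^{r-1}$. Model $\pm$ has $n$ further middle units $H_\epsilon$, indexed by the $\epsilon\in\{-1,1\}^r$ with $\prod_l\epsilon_l=\pm1$. The predictor of $H_\epsilon$ is $\langle\epsilon,U\rangle$. There are also observed units $W_1,\dots,W_{2n+1}$, each with predictor $T=\sum_\epsilon H_\epsilon$. The two models have the same graph, and it satisfies Condition C.

Let $\chi=\prod_lU_l$. In model $\pm$, the multiset of predictors $\langle\epsilon,U\rangle$ depends only on $\pm\chi$. Hence the conditional law of $W$ given $U$ is $Q_{\pm\chi}$, for two fixed laws $Q_+$ and $Q_-$.

Consider at most $r$ observed units. If none belongs to $W$, their law is the same in both models. Otherwise they include reporters of at most $r-1$ top units, and $\chi$ is a fair sign independent of those units. In both models, $W$ is then independent of these reporters and has law $(Q_++Q_-)/2$. So the $r$-way marginals agree.

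Next, $Q_+\ne Q_-$. For fixed $U$, the moments $\mathbb E[W_1\cdots W_t]=\mathbb E\,\sigma(T)^t$, $0\le t\le n$, determine the law of $T$ through a Vandermonde system. The roots of its generating function determine the multiset of predictors. Only one of the two multisets contains $r$.

Finally, let $\xi_l$ be an affine function of a reporter with $\mathbb E[\xi_l\mid U]=U_l$. In model $\pm$,
$$\mathbb E\Big[\mathbf 1\{W=w\}\prod_l\xi_l\Big]=\pm\tfrac12\big(Q_+(w)-Q_-(w)\big).$$
So the two distributions differ. ∎

## S.2 Proofs of the Estimation Results

### S.2.1 Consequences of Regularity

Regularity is preserved by relabeling and flips. We repeatedly use $M\ge16$ and
$$\sigma'(x+t)\ge e^{-|t|}\sigma'(x).\tag{S.4}$$
By (R1) and (S.4), switching one parent of $v$ changes $V_v$ by a factor of at most $M$. It changes $f_v$ by at least $M^{-2}V_v$, with $V_v$ evaluated at either state.

To *resample* a set of units in one layer means to condition on the rest of that layer and on all higher layers. The resampled units $k$ are then independent. Each has variance $V_k$ and takes each value with probability at least $V_k$.

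**Lemma S.2.** *In an $M$-regular DDE:*

1. *Every unit has $\mathbb EV_v\ge4/M$ and $\|\beta_v\|_1\le M^2$.*
2. *A pure child has $|\Delta_v|\ge4M^{-3}$ and $4M^{-2}\le f_v\le1-4M^{-2}$.*
3. *The index $h$ in Lemma S.1 can be chosen with $|\operatorname{Cov}(A_k,X_h)|\ge M^{-14}$.*

*Proof.* Since $V_v\le1/4$, we have $\mathbb EV_v\ge4\mathbb EV_v^2\ge4/M$. Since $\sigma'(x)\le e^{-|x|}$, some configuration has $|\eta_v|\le\log M$. Hence $\|\beta_v\|_1\le(2M+1)\log M\le M^2$.

Part 2 follows from part 1, the two switching bounds, and $\min(f_v,1-f_v)\ge V_v$.

For part 3, if $A_k$ is parentless, (S.2) has absolute value at least $M^{-2}\mathbb E[V_kV_h]\ge M^{-3}$. Otherwise, use that $\sigma$ is increasing and $\frac14$-Lipschitz, and resample a parent $u$ of $A_k$:
$$\operatorname{Cov}(A_k,\eta_k)\ge4\operatorname{Var}f_k\ge M^{-4}\mathbb E[V_uV_k^2]\ge M^{-4}\big(\mathbb E[V_uV_k]\big)^2\ge M^{-6}.$$
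By part 1, some parent $U$ has $|\operatorname{Cov}(A_k,U)|\ge M^{-8}$. Now apply (S.3) and part 2. ∎

### S.2.2 Stability of the Upward Pass

**Lemma S.3.** *Suppose the moments of $X$ of order at most four are known to within $\tau\le M^{-30}$. Then Algorithm 1 accepts exactly the twins. Up to relabeling and flips of $A$, its new estimates are accurate to within $M^{36}\tau$.*

*Proof.* Estimated covariances have error at most $3\tau$, and the estimates of (1) have error at most $4\tau$. In particular, an accepted pair is correlated, and nothing is accepted in the top layer. Assume from now on that $X$ is not the top layer. For a polynomial, let $\|\cdot\|$ be the sum of the absolute values of its coefficients.

*Step 1: Twins are accepted.* By Lemma S.2, their covariance has absolute value at least $M^{-7}$. Rounding their certificate to the grid keeps it in $\mathcal Z$, and changes each quantity in (1) by at most $2\tau$. So the estimates are at most $6\tau$ in absolute value.

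*Step 2: A quantitative form of (S.1).* Let $i,j$ be accepted with the point $z$. Then all $|R_S|$ and $|R'_S|$ are at most $10\tau$. Define
$$\delta=\min_{x\in\{0,1\}}\max\{|f_i-c_x|,|f_j-e_x|\}.$$
We claim that
$$\delta\le2M^3\max\{|r|,|r'|\}.\tag{S.5}$$
By symmetry, assume $|f_i-c_0|\le|f_i-c_1|$. Then $|f_i-c_1|\ge M^{-3}/2$, so $|f_j-e_0|\le2M^3|r'|$. At least one of $|f_j-e_1|$ and $|f_j-e_0|$ is at least $M^{-3}/2$. In the first case, $|f_i-c_0|\le2M^3|r|$. In the second, $|f_i-c_0|\le|f_i-c_1|\le2M^3|r'|$. This proves (S.5).

*Step 3: Only twins are accepted.* Suppose $i,j$ are not twins. Use proxies outside $\{i,j\}$, as in Lemma 1. They satisfy $\|\xi_k\|\le M^3$, so $|\mathbb E[rA_T]|\le10M^6\tau$ for $|T|\le2$.

The polynomial $q=(\eta_i-\operatorname{logit}c_0)(\eta_j-\operatorname{logit}e_1)$ satisfies $\|q\|\le4M^4$ and $rq\ge16r^2$. Hence $\mathbb Er^2\le\frac52M^{10}\tau$, and the same bound holds for $r'$. By (S.5),
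$$\mathbb E\delta^2\le20M^{16}\tau\le M^{-12}.\tag{S.6}$$
Both $i$ and $j$ have parents, since they are correlated. There are two cases.

Suppose one of them, say $i$, has two parents $k,l$. Resample these parents. Then $\eta_i$ takes three values that are pairwise at least $1/M$ apart. One of them is at least $1/(2M)$ from both $\operatorname{logit}c_0$ and $\operatorname{logit}c_1$. At that value, (S.4) and $c_x(1-c_x)\ge M^{-2}/2$ give $|f_i-c_x|\ge M^{-4}$ for both $x$. So $\mathbb E\delta^2\ge M^{-8}\mathbb E[V_kV_l]\ge M^{-9}$.

Otherwise $i,j$ are pure children of distinct units $k,l$. Then $(f_i,f_j)$ takes four values, pairwise at least $4M^{-3}$ apart in the maximum norm. Each has probability at least $\mathbb E[V_kV_l]\ge1/M$, and one has $\delta\ge2M^{-3}$. So $\mathbb E\delta^2\ge M^{-7}$.

Both cases contradict (S.6).

*Step 4: Accuracy.* For twins, take $h$ from Lemma S.2(3). Since $|\operatorname{Cov}(r,X_h)|\le20\tau$, we have $|r(1)-r(0)|\le20M^{14}\tau$. Together with $|\mathbb Er|\le10\tau$, this gives $|r|\le21M^{14}\tau$. The same holds for $r'$.

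By (S.5), $\delta\le M^{19}\tau$ at both states of the parent. This is less than $|\Delta_i|/2$, so the two states are close to different points $(c_x,e_x)$. After a flip, $z$ is within $M^{19}\tau$ of the true certificate.

It follows that $\|\hat\xi_k\|\le2M^3$ and $\|\hat\xi_k-\xi_k\|\le2M^{25}\tau$, and likewise for $\hat\xi'_k$. Each product in (2) has at most four factors. Its estimation error is therefore at most
$$(2M^3)^4\tau+4(2M^3)^3\cdot2M^{25}\tau\le M^{36}\tau .$$
∎

### S.2.3 Stability of the Downward Pass

We measure the error in a fitted layer one coordinate at a time, which keeps its width out of the bound. Say that $\hat A$ is *$\kappa$-close* to $A$ if some coupling has $\mathbb P(\hat A_k\ne A_k)\le\kappa$ for all $k$.

**Lemma S.4.** *Suppose $\hat A$ is $\kappa$-close to $A$, and $\|\hat m_v-m_v\|_\infty\le\kappa$ for every $v$ in layer $X$. Solve (3) with $\kappa_d=\kappa$. Then $\|\hat\beta_v-\beta_v\|_1\le M^{11}\kappa$, and the fitted layer $\hat X$ is $M^{11}\kappa$-close to $X$.*

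*Proof.* We adapt the usual Lasso argument for the logistic loss (see Bach, 2010). Let $L(b)=\mathbb E\psi(b\cdot(1,A))-b\cdot m_v$, so that $\nabla L(\beta_v)=0$. By the coupling, on the ball $\|b\|_1\le M^2$, each partial derivative of $L$ differs from that of the unpenalized objective in (3) by at most
$$\kappa+M^2\kappa/4+\kappa\le\zeta:=M^2\kappa .$$
Put $u=\hat\beta_v-\beta_v$. Let $P$ index the parents of $v$, and let $Q$ index the other slopes. As $\beta_v$ is feasible, near-optimality of $\hat\beta_v$ gives
$$L(\hat\beta_v)-L(\beta_v)\le\zeta\|u\|_1+3\zeta(\|u_P\|_1-\|u_Q\|_1)+\kappa^2.\tag{S.7}$$

Set $t=u\cdot(1,A)$ and $w=(\mathbb E[V_vt^2])^{1/2}$. Integrating (S.4) twice, and using $|t|\le2M^2$, we get
$$L(\hat\beta_v)-L(\beta_v)\ge\mathbb E\big[V_v(e^{-|t|}+|t|-1)\big]\ge\mathbb E\frac{V_vt^2}{2+|t|}\ge M^{-3}w^2.\tag{S.8}$$

Resampling $A_k$ gives $w^2\ge M^{-1}\mathbb E[V_vV_k]\,u_k^2\ge M^{-2}u_k^2$. Hence $\|u_P\|_1\le M^2w$. Since $\mathbb EV_v\ge1/M$, some configuration has $|t|\le\sqrt M\,w$. So $|u_0|\le\sqrt M\,w+\|u_{-0}\|_1$, and
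$$\|u\|_1\le3M^2w+2\|u_Q\|_1.\tag{S.9}$$
Combining (S.7)–(S.9),
$$M^{-3}w^2+\zeta\|u_Q\|_1\le6\zeta M^2w+\kappa^2 .$$
This gives $w\le7M^7\kappa$, and then $\|u_Q\|_1\le43M^9\kappa$. By (S.9), $\|u\|_1\le107M^9\kappa\le M^{11}\kappa$.

Finally, generate $X_v$ and $\hat X_v$ from a common uniform variable, independently for each $v$. Then
$$\mathbb P(\hat X_v\ne X_v)\le\tfrac14(\|u\|_1+M^2\kappa)\le M^{11}\kappa .$$
∎

### S.2.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We have $\rho_d\le M^{-30}$ for all $d\le D$. By Lemma S.3 and induction, Algorithm 1 finds the depth and widths. Up to equivalence, all its estimates have error at most $\rho_D$.

The top probabilities satisfy $p(1-p)\ge4/M$. So the fitted top intercepts have error at most $M\rho_D=\kappa_D$, and the fitted top layer is $\kappa_D$-close to the truth. Applying Lemma S.4 $D$ times bounds every coefficient error by
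$$\kappa_0=M^{47D+1}\rho\le M^{48D}\rho<1/(2M).$$
Thresholding therefore recovers the graphs and does not increase any error.

Algorithm 1 uses $O(DJ^4\rho^{-4})$ operations. For Algorithm 2 we use a standard bound (Nemirovski et al., 2009). Suppose a convex function on a closed convex set of diameter $R$ has unbiased stochastic subgradients of Euclidean norm at most $G$. With a suitable step size, the average of $T$ projected subgradient iterates is within $O(RG\log(2/\alpha')/\sqrt T)$ of the minimum, with probability $1-\alpha'$.

In (3), $R\le2M^2$ and $G\le2\sqrt J$, and a subgradient costs one forward simulation. There are at most $2J$ problems, so take $\alpha'=\alpha/(2J)$. Since $M\le1/\rho$ and $\kappa_d\ge\rho$, the running time is as stated. ∎

*Proof of Corollary 1.* There are at most $J^4$ moments to estimate. By Hoeffding's inequality, all sample moments are within the stated $\rho$ with probability at least $1-\alpha$. Theorem 3 then applies.

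The lower bound is the usual percolation argument for trees (Evans et al., 2000). Take the complete ternary tree of depth $D$, with every slope equal to $1/M$ and every non-top intercept equal to $-1/(2M)$. Give the root probability $1/2$ or $2/3$. Every $V_v$ is at least $2/9$, so both models are $M$-regular.

Each unit copies its parent with probability $\tanh(1/(4M))$, and is otherwise a fair coin. Use the same choices and coins in both models. Their observed layers can differ only if some path from the root to a leaf consists entirely of copies. This has probability at most $(3/(4M))^D\le M^{-D}$.

The laws of $N$ observations are thus within $NM^{-D}$ in total variation. Telling them apart with success probability $2/3$ requires this distance to be at least $1/3$. ∎
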